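# LeapsAndHalves: Minimax Optimal Algorithm Configuration, with the Sharp Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

How much solver time is needed to select, among $n$ configurations, one that is $(\varepsilon,\delta)$-optimal with probability $1-\zeta$? The bounds for LeapsAndBounds (Weisz et al., 2018) and its successors answer this only up to logarithmic factors. We prove that the worst-case cost is $\Theta\big(\mathrm{OPT}\frac{n}{\varepsilon^2\delta}\log\frac1\zeta\big)$, both in expectation and with probability $1-\zeta$. We also determine the cost, up to a constant factor, when the benchmark is the best runtime capped at an arbitrary tail level $\delta'<\delta$. Finally, we find the leading constant. As $\varepsilon,\zeta\to0$, uniformly in $n\ge2$ and $\delta\le1/2$, the minimax expected time is

$$\Big(\frac23+o(1)\Big)\big(1+\sqrt{n-1}\big)^2\,\frac{1-\delta}{\varepsilon^2\delta}\,\log\frac1\zeta\cdot\mathrm{OPT}.$$

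## 1 Introduction

The speed of a solver for a hard computational problem often depends heavily on its parameters, and the best setting changes from one application to another. An algorithm configurator looks for a good setting by running candidates on sampled instances. Observing a long runtime takes a long time, so the configurator must also decide when to interrupt each run.

Kleinberg et al. (2017) formalized this task. They gave an algorithm, Structured Procrastination, and a lower bound that it meets up to logarithmic factors. LeapsAndBounds (Weisz et al., 2018) reduced these factors and dispensed with a global cap on runtimes. That paper asked for guarantees against a benchmark that discounts the slowest $\delta'$ fraction of instances, for any $\delta'<\delta$. CapsAndRuns (Weisz et al., 2019) provided such a guarantee for $\delta'=\delta/2$. Both CapsAndRuns and the anytime method of Kleinberg et al. (2019) adapt to the gaps between configurations, and Weisz et al. (2020) treated infinite pools. In the worst case, all of these bounds exceed the known lower bound by logarithmic factors.

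For ordinary bandits, where every sample has the same price, the optimal order is known (Even-Dar et al., 2006; Mannor & Tsitsiklis, 2004). Leading constants have been studied there as well (Degenne & Koolen, 2019; Garivier & Kaufmann, 2019; Hassidim et al., 2020). These results do not cover configuration, where observations are censored, their price is unbounded, and their scale is unknown.

This paper closes the worst-case gap. Our first algorithm, LeapsAndHalves, removes both the $\log n$ and the $\log\log\mathrm{OPT}$ terms from the main theorem of Weisz et al. (2018), and it works for every $\delta'<\delta$. A lower bound shows that its dependence on all five parameters is optimal. Our second algorithm uses random timeouts to reach the optimal leading constant.

Section 2 defines the problem and states the results. Section 3 describes LeapsAndHalves, and Section 4 analyzes it. Section 5 optimizes the constant, Section 6 proves the lower bounds, and Section 7 lists what remains open.

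## 2 Problem Statement

We use the model of Weisz et al. (2018). A problem consists of a set $\mathcal N$ of $n\ge2$ configurations, a distribution $\Gamma$ over instances, runtimes $R(i,j)\in[\kappa_0,\infty]$, and the known constant $\kappa_0>0$.

A search algorithm can draw instances from $\Gamma$ and run configuration $i$ on a drawn instance $j$ with a timeout $\tau$. It pays $\min\{R(i,j),\tau\}$, observes this number, and learns whether $R(i,j)\le\tau$. It has no other information about runtimes. Its total time is denoted by $T$. Our algorithms pay in full for every restart, while our lower bounds hold even if runs can be resumed.

Let $S_i(x)=\Pr_{J\sim\Gamma}(R(i,J)>x)$. The mean runtime of $i$, capped at the smallest timeout that is exceeded with probability at most $\delta$, is

$$R^\delta(i)=\int_0^\infty S_i(x)\,\mathbb I\{S_i(x)>\delta\}\,dx .$$

Put $\mathrm{OPT}_\delta=\min_iR^\delta(i)$. This is nonincreasing in $\delta$, and $\mathrm{OPT}_0=\mathrm{OPT}$ is the best uncapped mean.

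**Definition 1.** For $0\le\delta'<\delta$, configuration $i$ is *$(\varepsilon,\delta,\delta')$-optimal* if $R^\delta(i)\le(1+\varepsilon)\mathrm{OPT}_{\delta'}$.

We consider problems with $\mathrm{OPT}_{\delta'}<\infty$. The case $\delta'=0$ is the usual $(\varepsilon,\delta)$-optimality, and a larger $\delta'$ makes the requirement stronger. Throughout, $\varepsilon\in(0,1/3]$, $\delta\in(0,1)$, $\zeta\in(0,1/8]$, and

$$L=\log\frac1\zeta,\qquad V=\frac{1-\delta}{\delta},\qquad F=F(\varepsilon,\delta,\delta')=\frac1{\varepsilon^2\delta}+\frac{\delta}{(\delta-\delta')^2}.$$

Constants hidden by $O$, $\Omega$ and $\Theta$ are absolute.

A search algorithm is *sound* if, on every problem, it returns an $(\varepsilon,\delta,\delta')$-optimal configuration after finitely many runs with probability at least $1-\zeta$. The minimax cost is

$$\mathcal C^*=\inf_{\text{sound algorithms}}\ \sup_{\text{problems}}\ \frac{\mathbb E[T]}{\mathrm{OPT}_{\delta'}}.$$

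For $\delta\le1/2$, Theorems 7 and 11 show that

$$\mathcal C^*=\Theta(nFL).\tag{1}$$

The same order is optimal for time bounds that hold with probability $1-\zeta$. The upper bounds hold for all $\delta<1$. When $\delta'/\delta$ is bounded away from one, Theorem 12 sharpens (1) to

$$\mathcal C^*=\Big(\frac23+o(1)\Big)\big(1+\sqrt{n-1}\big)^2\frac{VL}{\varepsilon^2}\qquad(\varepsilon,\zeta\to0).\tag{2}$$

For comparison, LeapsAndBounds takes time $O\big(\mathrm{OPT}\frac n{\varepsilon^2\delta}\log\frac{n\log\mathrm{OPT}}\zeta\big)$, and the lower bound of Kleinberg et al. (2017) is $\Omega\big(\mathrm{OPT}\frac n{\varepsilon^2\delta}\big)$. The worst-case bound of CapsAndRuns scales with $\mathrm{OPT}_{\delta/2}$ and still contains $\log(n/\zeta)$. With $\delta'=(1-\varepsilon)\delta$, our bound is $O\big(\mathrm{OPT}_{(1-\varepsilon)\delta}\frac n{\varepsilon^2\delta}\log\frac1\zeta\big)$. It improves both the time and the benchmark.

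## 3 Algorithm

The $\log n$ term comes from a union bound over configurations, and the $\log\log\mathrm{OPT}$ term from a union bound over guesses of $\mathrm{OPT}$. Median elimination (Even-Dar et al., 2006) avoids the first in ordinary bandits. Here, however, even ranking the better half of the configurations may take infinitely long.

We therefore define a halving tournament on fixed samples and compute only the part of it whose scores lie below a guess $\theta$. Configurations are ranked by their *largest score so far*. As a result, the winner does not depend on $\theta$, and the second union bound is not needed either.

Doubling a guess under a total time budget comes from LeapsAndBounds, and retrying unfinished runs with doubled timeouts comes from Structured Procrastination. Our scores shrink the empirical survival function, in the spirit of the confidence bound of Kleinberg et al. (2019).

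Set
$$r=\min\{\varepsilon\sqrt\delta/3,\ \sqrt\delta-\sqrt{\delta'}\},\qquad \alpha=\sqrt\delta-r .$$
Then $r\le\alpha$, $\alpha+r<1$, $\alpha^2\ge\delta'$ and $r^{-2}\le9F$. For a survival function $S$ and $0\le\rho\le r$, define

$$U_\rho(S)=\int_0^\infty\big(\sqrt{S(x)}-\rho\big)^2\,\mathbb I\big\{\sqrt{S(x)}>\alpha+\rho\big\}\,dx .$$

This is nonincreasing in $\rho$, and $U_0(S_i)=R^{\alpha^2}(i)$.

A tournament has $\Lambda=\lceil\log_2n\rceil+1$ rounds. Let
$$s_\ell=\tfrac r{10}\big(\tfrac45\big)^{\ell-1},\qquad\rho_1=0,\qquad\rho_{\ell+1}=\rho_\ell+2s_\ell,$$
so that $\rho_\ell<r$ for all $\ell$. Round $\ell$ of tournament $k$ uses a list $\mathcal J_{k,\ell}$ of
$$m_{k,\ell}=\big\lceil2s_\ell^{-2}\log(15\cdot2^{k+\ell}/\zeta)\big\rceil$$
instances. The lists are independent. Each is drawn when first needed and is reused afterwards.

**Algorithm 1: LeapsAndHalves$(\mathcal N,\varepsilon,\delta,\delta',\zeta)$**

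1. For phases $h=1,2,\dots$, and for $k=1,\dots,h$ within phase $h$, call Tournament$(k,2^{h-k}\kappa_0)$.
2. Return the first pair $(I,W)$ that one of these calls produces.

**Algorithm 2: Tournament$(k,\theta)$**

1. Set $A_1=\mathcal N$ and $W_0(i)=0$ for all $i$.
2. For $\ell=1,\dots,\Lambda$:
   - For $i\in A_\ell$, set $W_\ell(i)=\max\{W_{\ell-1}(i),\ \text{Score}(i,\mathcal J_{k,\ell},\rho_\ell+s_\ell,\theta)\}$.
   - Discard the configurations with $W_\ell(i)=\infty$. Sort the others by $W_\ell$, breaking ties by index.
   - Let $A_{\ell+1}$ contain the first $\lceil n/2^\ell\rceil$ of them, or all of them if there are fewer.
3. If $A_{\Lambda+1}=\{I\}$, return $(I,W_\Lambda(I))$. Otherwise return nothing.

**Algorithm 3: Score$(i,\mathcal J,\rho,\theta)$**

1. For $t=\kappa_0,2\kappa_0,4\kappa_0,\dots$, run $i$ with timeout $t$ on every instance of $\mathcal J$ not yet solved in this call. Stop after the first pass that leaves at most an $(\alpha+\rho)^2$ fraction of $\mathcal J$ unsolved.
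2. If step 1 would use more than $16|\mathcal J|\theta$ time, interrupt it at that point and return $\infty$.
3. Let $\hat S$ be the empirical survival function of the runtimes of $i$ on $\mathcal J$. Return $U_\rho(\hat S)$ if it is at most $\theta$, and $\infty$ otherwise.

One tournament would suffice for a high-probability bound. The others control the expected time.

## 4 Theoretical Analysis

We first show that scores are cheap to compute and that they concentrate. We then analyze one tournament, and finally the outer loop. Write $\mu=\min_iU_0(S_i)$, so that $\kappa_0\le\mu\le\mathrm{OPT}_{\delta'}$.

### 4.1 Guarantees for algorithm Score

**Lemma 2.** *Score uses time at most $16|\mathcal J|\theta$. It returns $U_\rho(\hat S)$ if this value is at most $\theta$, and $\infty$ otherwise.*

*Proof.* If step 1 ends at timeout $t$, then $\hat S$ is known on $[0,t]$ and the integrand of $U_\rho(\hat S)$ vanishes beyond $t$. So the value can be computed. It remains to show that the uninterrupted step 1 costs at most $16mU_\rho(\hat S)$, where $m=|\mathcal J|$.

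Since $\rho\le\alpha$, the integrand is at least $\hat S(x)/4$ wherever it is nonzero. A pass with timeout $2t$ occurs only if $\hat S(t)>(\alpha+\rho)^2$. It costs at most $2tm\hat S(t)$, which is at most $16m$ times the integral over $[t/2,t)$. The first pass costs $m\kappa_0$, which is at most $8m$ times the integral over $[0,\kappa_0/2)$. These intervals are disjoint. ∎

**Lemma 3.** *For every $i$, $R^\delta(i)\le(1+\varepsilon)U_r(S_i)$.*

*Proof.* Both integrals are over $\{S_i>\delta\}$. On this set, $(\sqrt{S_i}-r)^2\ge(1-\varepsilon/3)^2S_i\ge S_i/(1+\varepsilon)$. ∎

### 4.2 Bounding the scores

A confidence band for $\sqrt{\hat S}$ that is uniform in $x$ would cost an iterated logarithm. The next proof avoids this by using only a weighted average of the deviations.

**Lemma 4.** *Let $\hat S$ be the empirical survival function of $m$ independent runtimes with survival function $S$. If $0<s\le\rho\le r-s$, then each of the events*
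$$U_\rho(\hat S)>U_{\rho-s}(S)\qquad\text{and}\qquad U_\rho(\hat S)<U_{\rho+s}(S)$$
*has probability at most $5e^{-ms^2/2}$.*

*Proof.* Let $Z(x)=\big|\sqrt{\hat S(x)}-\sqrt{S(x)}\big|$. By (A.1) in the appendix, $\Pr(Z(x)\ge z)\le2e^{-mz^2}$. Integrating this tail gives $\mathbb E\,e^{mZ(x)^2/2}\le3$. For any deterministic $f\ge0$ with $0<\int f<\infty$, Jensen's and Markov's inequalities then give

$$\Pr\Big(\int f\,(Z^2-s^2)>0\Big)\le3e^{-ms^2/2}.\tag{3}$$

*First event.* Let $t=\inf\{x:\sqrt{S(x)}\le\alpha+\rho-s\}>0$. If $t=\infty$, then $U_{\rho-s}(S)=\infty$ and there is nothing to prove. Otherwise, except with probability $2e^{-ms^2}$, we have $Z(t)<s$. In that case the integrand of $U_\rho(\hat S)$ vanishes on $[t,\infty)$.

On $[0,t)$, put $f=\sqrt S-\rho+s$, so that $f>\alpha\ge s$. The integrand there is at most
$$(f+Z-s)^2\le f^2+2f(Z-s)+\frac fs(Z-s)^2=f^2+\frac fs(Z^2-s^2).$$
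Since $\int_0^tf^2=U_{\rho-s}(S)$, the claim follows from (3).

*Second event.* Let $t=\inf\{x:\sqrt{S(x)}\le\alpha+\rho+s\}\in(0,\infty]$. A runtime is at least $t$ with probability at least $(\alpha+\rho+s)^2$. Apply (A.1) to the frequency of this event. Except with probability $2e^{-ms^2}$, we get $\sqrt{\hat S}>\alpha+\rho$ throughout $[0,t)$.

If $t=\infty$, this gives $U_\rho(\hat S)=\infty$. Otherwise put $f=\sqrt S-\rho-s$ on $[0,t)$. By convexity, the integrand there is at least
$$f^2+2f\big(\sqrt{\hat S}-\rho-f\big)\ge f^2+2f(s-Z)\ge f^2-\frac fs(Z^2-s^2).$$
Since $\int_0^tf^2=U_{\rho+s}(S)$, (3) again gives the claim. ∎

### 4.3 Good events

The *ideal* version of tournament $k$ uses the same lists, receives the exact scores $U_{\rho_\ell+s_\ell}(\hat S)$ for free, and skips the discarding step. It always has a winner $I_k$, with final value $W^{(k)}\in(0,\infty]$.

**Lemma 5.** *Tournament$(k,\theta)$ returns $(I_k,W^{(k)})$ if $W^{(k)}\le\theta$, and nothing otherwise. It takes time $O(\theta nF(k+L))$.*

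*Proof.* Mark the quantities of the ideal tournament with a star. We claim that $A_\ell=\{i\in A^*_\ell:W^*_{\ell-1}(i)\le\theta\}$, and that $W_{\ell-1}=W_{\ell-1}^*$ on this set. This holds for $\ell=1$.

Suppose it holds for $\ell$. By Lemma 2, discarding leaves exactly $\{i\in A_\ell^*:W^*_\ell(i)\le\theta\}$, with the correct values. This set is an initial segment of the sorted $A_\ell^*$. Keeping its first $\lceil n/2^\ell\rceil$ elements is therefore the same as intersecting it with $A^*_{\ell+1}$. The claim follows by induction, and $\ell=\Lambda+1$ gives the first statement.

For $\ell\le\Lambda$ we have $|A_\ell|\le4n2^{-\ell}$. So the time is at most
$$64\,\theta n\sum_\ell2^{-\ell}m_{k,\ell}=O\Big(\theta nr^{-2}\sum_\ell(25/32)^\ell(k+\ell+L)\Big)=O(\theta nF(k+L)).\qquad∎$$

Let $E_k$ be the event $U_r(S_{I_k})\le W^{(k)}\le\mu$. The events $E_1,E_2,\dots$ are independent.

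**Lemma 6.** *$\Pr(E_k)\ge1-\zeta2^{-k}$.*

*Proof.* All quantities here refer to the ideal tournament. Call $i\in A_\ell$ a *witness* for round $\ell$ if $U_{\rho_\ell}(S_i)\le\mu$ and $W_{\ell-1}(i)\le\mu$. Round 1 has a witness. Call $i$ *underestimated* in round $\ell$ if its score is less than $U_{\rho_{\ell+1}}(S_i)$.

Condition on the earlier rounds, suppose that round $\ell$ has a witness $i$, and put $q=\zeta2^{-k-\ell}/3$. By Lemma 4, the score of $i$ exceeds $\mu$ with probability at most $q$. By Lemma 4 and Markov's inequality, at least half of $A_\ell$ is underestimated with probability at most $2q$.

Suppose neither happens. Then $W_\ell(i)\le\mu$. If $i$ survives, it is a witness for the next round. If it does not, every survivor has $W_\ell\le\mu$. At least half of $A_\ell$ survives, so some survivor $j$ is not underestimated. Then $U_{\rho_{\ell+1}}(S_j)\le W_\ell(j)\le\mu$, and $j$ is a witness.

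The failure probabilities sum to at most $\zeta2^{-k}$. In the last round, $A_\Lambda=\{I_k\}$. If no failure occurs, $I_k$ is the witness and is not underestimated. Hence $U_r(S_{I_k})\le U_{\rho_{\Lambda+1}}(S_{I_k})\le W^{(k)}\le\mu$. ∎

### 4.4 Correctness and runtime

**Theorem 7.** *There is an absolute constant $C_0$ for which the following holds. LeapsAndHalves returns a pair $(I,W)$ almost surely. On an event $E$ of probability at least $1-\zeta$,*
$$R^\delta(I)\le(1+\varepsilon)W,\qquad W\le\mathrm{OPT}_{\delta'},\qquad T\le C_0\,\mathrm{OPT}_{\delta'}\,nFL .$$
*In particular, the algorithm is sound. Moreover,*
$$\mathbb E[T]\le C_0\,\mathrm{OPT}_{\delta'}\,nFL\qquad\text{and}\qquad\mathbb E[W\,\mathbb I_{E^c}]\le6\zeta\,\mathrm{OPT}_{\delta'}.$$

*Proof.* Take $E=\bigcap_kE_k$. Lemma 6 gives $\Pr(E)\ge1-\zeta$. On $E$, the first two inequalities follow from Lemmas 3 and 5, whichever tournament finishes first.

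Let $k^*$ be the first $k$ for which $E_k$ holds. Let $h_0\ge0$ be the least integer with $2^{h_0}\kappa_0\ge\mu$, so that $2^{h_0}\kappa_0\le2\mu$. By Lemma 5, the algorithm stops by phase $h_0+k^*$. All guesses up to that phase are at most $2^{k^*}\mu$, so $W\le2^{k^*}\mu$. Phase $h$ costs
$$O\Big(\sum_{k\le h}2^{h-k}\kappa_0nF(k+L)\Big)=O(2^h\kappa_0nFL),$$
and hence $T=O(2^{k^*}\mu nFL)$.

On $E$ we have $k^*=1$. For $k\ge2$, independence gives $\Pr(k^*\ge k)\le\zeta2^{-k(k-1)/2}$. Therefore
$$\mathbb E[2^{k^*}\mathbb I_{E^c}]\le2\zeta+\zeta\sum_{k\ge2}2^{k-k(k-1)/2}\le6\zeta .$$
This proves the remaining claims. ∎

## 5 Optimizing the Constant

Averaging capped runtimes treats all parts of a run alike. But most of the time may be spent on the early parts of runs, while most of the variance comes from the few runs that last long. We balance the two by drawing each timeout at random.

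The estimator below is a randomly truncated telescoping sum, a device of McLeish (2011) and Rhee & Glynn (2015). Its variance calculation parallels that of the restricted mean in survival analysis (Kaplan & Meier, 1958). As in CapsAndRuns, a pilot sample selects the cap.

Throughout this section, fix an integer $K\ge100$, and put $\eta=1/K$ and $\xi=\eta^3$. Assume $\delta\le1/2$ and $\delta'\le(1-4\eta)\delta$. In particular, $1/\delta\le2V$. We assume that $\varepsilon$ and $\zeta$ are *small*, meaning below a threshold that depends only on $\eta$. Define
$$d_l=(1-(4-l)\eta)\delta\quad(l=0,\dots,4),\qquad\sigma^2=(1+17\eta)^2V .$$

### 5.1 Estimation with random timeouts

**Algorithm 4: RandomCapEst$(i,\theta,d,m)$**, for $d\in\{d_0,d_2\}$

1. Draw $m_0=\lceil81L/(\xi^3d)\rceil$ pilot instances, with empirical survival function $\hat S$. Let $\tau$ be the first $t$ at which $\hat S(t)\le d+\eta\delta/2$ or $\int_0^t\hat S=(1+\eta)\theta$. Find $\tau$ by running the unsolved pilot instances with timeouts $\theta,2\theta,4\theta,\dots$.
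2. Put $B=\int_0^\tau\hat S$. Choose $0=t_0<\dots<t_K=\tau$ with $\int_{t_{k-1}}^{t_k}\hat S=B/K$. Set $\hat g_k=\hat S(t_k)^{-1}\int_{t_k}^\tau\hat S$ for $k<K$, and $\hat g_K=0$.
3. Repeat the following $m$ times, independently. Draw $H\in\{1,\dots,K\}$ with $\Pr(H\ge k)=w_k:=\big(\frac{K-k+1}K\big)^2$. Run $i$ with timeout $t_H$ on a fresh instance, whose runtime we call $X$. Record
$$Y=\hat g_0+\sum_{k=1}^H\frac{\hat M_k-\hat M_{k-1}}{w_k},\qquad\text{where}\quad \hat M_k=\min\{X,t_k\}+\hat g_k\mathbb I\{X>t_k\}.$$
4. Return the average $\hat v$ of the recorded values. If step 3 would use more than $(1+4\eta)m\theta/3$ time, interrupt it and return $\hat v=\theta$.

**Lemma 8.** *Let $m\ge L/(\varepsilon^2\delta)$. RandomCapEst always takes time at most $(1/3+O(\eta))m\theta$. For $0\le z\le\varepsilon$, each of the events*
$$\hat v\ge R^d(i)+z\theta\qquad\text{and}\qquad\hat v\le\min\{R^{d+\eta\delta}(i),(1+\varepsilon)\theta\}-z\theta$$
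*has probability at most $\exp(-mz^2/(2\sigma^2))+2\zeta^2$.*

*Proof.* Write $S=S_i$. We always have $B\le(1+\eta)\theta$ and $\tau\le B/d\le2\theta/\delta$.

*The pilot.* A pass with timeout $2t$ occurs only if $t<\tau$, and costs at most $4m_0\int_{t/2}^t\hat S$. So the pilot costs at most $m_0\theta+4m_0B$. For small $\varepsilon$ this is at most $\eta m\theta$, which proves the time bound.

By Appendix B, with probability at least $1-\zeta^2$,

$$\frac{S}{1+\xi}\le\hat S\le(1+\xi)S\ \text{ wherever }S\ge d,\qquad\hat S\le(1+\xi)d\ \text{ wherever }S\le d.\tag{4}$$

Condition on a pilot satisfying (4), and let $v=\int_0^\tau S$. On $[0,\tau)$ we have $\hat S>d+\eta\delta/2>(1+\xi)d$, so $S>d$ there. If $\tau$ was set by the first condition in step 1, then $S(\tau)\le d+\eta\delta$. If it was set by the second, then $v\ge(1+\eta)\theta/(1+\xi)\ge(1+\varepsilon)\theta$. Thus

$$\min\{R^{d+\eta\delta}(i),(1+\varepsilon)\theta\}\le v\le R^d(i).\tag{5}$$

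*Cost of a sample.* One repetition of step 3 costs at most $\tau$. Its mean cost is
$$\sum_kw_k\int_{t_{k-1}}^{t_k}S\le(1+\xi)B\,\frac{(1+\eta)(2+\eta)}6\le\frac{(1+3\eta)\theta}3 ,$$
so the variance of the cost is at most $\tau\theta$. By Bernstein's inequality (A.2), step 3 is interrupted with probability at most $e^{-\Omega(m\eta^2\delta)}\le\zeta^2$. From here on we consider the uninterrupted average.

*Mean and variance.* Since $H$ is independent of $X$, the sum defining $Y$ telescopes in expectation. This gives $\mathbb E\,Y=\mathbb E\min\{X,\tau\}=v$.

Let $a_k=\int_{t_k}^\tau S$. Let $p_k=S(t_k)$ for $k<K$, and $p_K=S(\tau-)$. Then $1=p_0\ge\dots\ge p_K\ge d$. Define $M_k$ and $Y^\circ$ like $\hat M_k$ and $Y$, with $g_k=a_k/p_k$ in place of $\hat g_k$. Then $M_k$ is the conditional mean of $\min\{X,\tau\}$ given the outcome of a run with timeout $t_k$, so $(M_k)$ is a martingale.

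Its $k$th increment vanishes unless $X>t_{k-1}$. Given $X>t_{k-1}$, the variable $M_k-t_{k-1}$ has mean $g_{k-1}$ and lies between $0$ and $t_k-t_{k-1}+g_k\le a_{k-1}/p_k$. Its conditional variance is therefore at most $g_{k-1}(a_{k-1}/p_k-g_{k-1})$. Multiplying by $p_{k-1}$ gives

$$\mathbb E(M_k-M_{k-1})^2\le a_{k-1}^2\Big(\frac1{p_k}-\frac1{p_{k-1}}\Big).$$

By (4), $a_{k-1}^2\le(1+\xi)^2B^2w_k$. Martingale increments are orthogonal and $H$ is independent of them, so

$$\operatorname{Var}Y^\circ=\sum_k\frac{\mathbb E(M_k-M_{k-1})^2}{w_k}\le(1+\xi)^2B^2\Big(\frac1d-1\Big)\le(1+6\eta)^2V\theta^2 .$$

The last step uses $1/d-1\le(1+9\eta)V$.

To pass from $Y^\circ$ to $Y$, let $e_k=\hat M_k-M_k$. By (4), $|\hat g_k-g_k|\le3\xi g_k$, and hence $\|e_k\|_2\le3\xi a_k/\sqrt{p_k}\le5\xi\theta\sqrt V$. Up to an additive constant,
$$Y-Y^\circ=\sum_k\mathbb I\{H\ge k\}\,\frac{e_k-e_{k-1}}{w_k}.$$
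Since $w_k^{-1/2}\le K$, this sum has $L^2$ norm at most $10K^2\xi\theta\sqrt V=10\eta\theta\sqrt V$. Therefore $\operatorname{Var}Y\le(1+16\eta)^2V\theta^2$.

*Deviations.* Every $\hat M_k$ lies in $[0,\tau]$, so $|Y-v|\le(K^3+1)\tau=O(K^3V\theta)$. For $z\le\varepsilon$ and small $\varepsilon$, (A.2) bounds the probability of each one-sided deviation of size $z\theta$ by $\exp(-mz^2/(2\sigma^2))$. Combine this with (5), and add the probabilities of a bad pilot and of an interruption. ∎

### 5.2 Proposing and checking a candidate

We find a candidate at a fixed confidence level and then verify it, following the explore-then-verify principle of Karnin (2016). The candidate receives $\sqrt{n-1}$ times as many samples as each challenger, as in comparisons with a control (Dunnett, 1955). Put
$$u=\frac1{1+\sqrt{n-1}},\qquad b=\frac{2\sigma^2L}{(1-6\eta)^2\varepsilon^2}.$$

**Algorithm 5: ProposeAndCheck** (all calls use fresh randomness)

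1. Let $(I,\theta)=$ LeapsAndHalves$(\mathcal N,\eta\varepsilon,d_2,d_1,\eta^3)$.
2. Let $\hat v_I=$ RandomCapEst$(I,\theta,d_2,\lceil b/u\rceil)$. For each $j\ne I$, let $\hat v_j=$ RandomCapEst$(j,\theta,d_0,\lceil b/(1-u)\rceil)$.
3. If $\hat v_I>(1+2\eta\varepsilon)\theta$, go to step 5. Otherwise $I$ *passes*. Let $D=\{j\ne I:\hat v_j<(1-\eta\varepsilon)\theta\}$, and return $I$ if $D$ is empty.
4. Run LeapsAndHalves$(D\cup\{I\},\eta\varepsilon/2,\delta,d_3,\zeta/4)$ for at most $2C_0\theta(|D|+1)F(\eta\varepsilon/2,\delta,d_3)\log(4/\zeta)$ time. If it finishes, return its configuration.
5. Return the configuration found by LeapsAndHalves$(\mathcal N,\varepsilon,\delta,\delta',\zeta/4)$.

**Theorem 9.** *Under the assumptions of this section, ProposeAndCheck is sound, and*
$$\mathbb E[T]\le\Big(\frac23+O(\eta)\Big)\big(1+\sqrt{n-1}\big)^2\,\frac{VL}{\varepsilon^2}\,\mathrm{OPT}_{\delta'}.$$

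*Proof.* Write $\omega=\mathrm{OPT}_{\delta'}$, and let $i^*$ attain it.

*Soundness.* Call $i$ *good* if $R^{d_3}(i)\le(1+(1-\eta)\varepsilon)\omega$. Good configurations are correct answers, and $i^*$ is good.

Condition on any outcome of step 1 in which $I$ is not good. Let $x$ and $y$ be the numbers $R^{d_3}(I)/\theta-1$ and $1-\omega/\theta$, each clipped to $[0,\varepsilon]$. We claim that $x+y\ge(1-2\eta)\varepsilon$. This is clear if either equals $\varepsilon$. Otherwise $\omega/\theta>1-\varepsilon$, and
$$x+y\ge\frac{R^{d_3}(I)-\omega}\theta>(1-\eta)\varepsilon(1-\varepsilon)\ge(1-2\eta)\varepsilon .$$

Put $z_1=(x-2\eta\varepsilon)_+$ and $z_2=(y-\eta\varepsilon)_+$, so that $z_1+z_2\ge(1-5\eta)\varepsilon$. Lemma 8 gives
$$\Pr(I\text{ passes})\le e^{-bz_1^2/(2u\sigma^2)}+2\zeta^2,\qquad\Pr\big(\hat v_{i^*}\ge(1-\eta\varepsilon)\theta\big)\le e^{-bz_2^2/(2(1-u)\sigma^2)}+2\zeta^2 ,$$
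where a bound is trivial if its $z$ is zero. The two events are independent, and $z_1^2/u+z_2^2/(1-u)\ge(z_1+z_2)^2$. So both occur with probability at most $\zeta^{1+\eta}+8\zeta^2\le\zeta/2$.

Thus, except with probability $\zeta/2$, either $I$ does not pass or $D\cup\{I\}$ contains a good configuration. In the latter case, an answer in step 3 is correct. Step 4 then errs with probability at most $\zeta/4$, because $(1+\eta\varepsilon/2)(1+(1-\eta)\varepsilon)\le1+\varepsilon$. Step 5 errs with probability at most $\zeta/4$. The total error probability is at most $\zeta$.

*Time.* Let $E$ be the event of Theorem 7 for step 1. On $E$ we have $\theta\le\mathrm{OPT}_{d_1}\le\omega$ and $R^{d_2}(I)\le(1+\eta\varepsilon)\theta$. Also $\mathbb E[\theta\,\mathbb I_{E^c}]\le6\eta^3\omega$.

The sample sizes in step 2 sum to at most
$$\frac bu+\frac{(n-1)b}{1-u}+n=b\big(1+\sqrt{n-1}\big)^2+n .$$
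By Lemma 8, the expected cost of step 2 satisfies the claimed bound. Since $(1+\sqrt{n-1})^2\ge n$, it remains to show that the other steps cost $O(\eta\Phi)$ in expectation, where $\Phi=\omega nVL/\varepsilon^2$.

Step 1 costs $O(\Phi\log(1/\eta)/(\eta^2L))$ in expectation, which is $O(\eta\Phi)$ for small $\zeta$.

On $E$, apply Lemma 8 with $z=\eta\varepsilon$. The probability that $I$ fails to pass is at most $3\zeta^{\eta^2}\le\eta^3$. The same bound holds for the probability that a given $j$ enters $D$. Hence $\mathbb E[\theta|D|]\le7\eta^3n\omega$. Step 4 is run only when $|D|\ge1$, and then costs $O(\theta|D|VL/(\eta\varepsilon)^2)$. Its expected cost is therefore $O(\eta\Phi)$.

On $E$ we also have $R^{d_3}(I)\le2\theta$. By Theorem 7, step 4 then runs out of time with probability at most $\zeta/4$. So step 5 is reached with probability at most $2\eta^3+\zeta/4=O(\eta)$. Its conditional expected cost is $O(\Phi)$, since $F=O(V/\varepsilon^2)$ for small $\varepsilon$. ∎

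## 6 Lower Bounds

Let $\delta\le1/2$. We construct a runtime distribution for which every unit of solver time yields the same amount of information, so that no choice of timeouts can help. We then apply two standard forms of change of measure, as in Garivier & Kaufmann (2019, Lemma 3), adapted to censored runs.

### 6.1 The hard distributions

Let $\tau=1+3V/4$. Let $a:[0,\tau]\to[0,1]$ be the inverse of the decreasing map $y\mapsto\int_y^1(1+V(1-w^3))\,dw$. Define

$$S(x)=\frac1{1+V(1-a(x)^3)}\quad(0\le x<\tau),\qquad S(x)=0\quad(x\ge\tau).$$

On $[0,\tau)$ we have $a'=-S$ and $S>\delta$. The distribution has mean one and an atom at $\tau$. Its hazard rate before $\tau$ is $\lambda=-S'/S=3Va^2S^2$.

For $\beta\in\mathbb R$ and $c\in[0,1)$, set
$$S_{\beta,c}=S\cdot\exp\big(-\beta(1-\max\{a,c\}^2)\big)\ \text{ on }[0,\tau),$$
and $S_{\beta,c}=0$ afterwards. Its hazard rate is $\lambda(1+\psi)$, where $\lambda\psi=2\beta aS\,\mathbb I\{a>c\}$. Consequently,

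$$\frac{\lambda\psi^2}2\le\mathcal I(\beta):=\frac{2\beta^2}{3V},\qquad\text{and}\qquad|\psi|\le\frac{4|\beta|}{3c}\ \text{ if }c>0.\tag{6}$$

It is a survival function whenever $\psi>-1$. Substituting $y=a(x)$ shows that its mean is

$$\int_0^1e^{-\beta(1-\max\{y,c\}^2)}\,dy.\tag{7}$$

If $\beta\le0$, then $S_{\beta,c}>\delta$ on $[0,\tau)$, so capping at level $\delta$ does not change the mean.

In the problems below, an instance consists of independent runtimes $\kappa_0+X_i$, one for each configuration. We let $\kappa_0$ tend to zero, which is the same as fixing $\kappa_0$ and scaling up the $X_i$. In problem $P$, every $X_i$ has survival function $S$. Let $T_i$ be the time that the search spends on configuration $i$, and let $\mathrm{kl}$ denote binary relative entropy.

**Lemma 10.** *In problem $Q$, let $X_i$ have survival function $S_{\beta_i,c}$, with perturbation $\psi_i$. Let $G$ be an event on which the search stops and which is determined by its observations and its own randomness.*

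*(a) If all $\beta_i\ge0$, then $\mathrm{kl}(P(G),Q(G))\le\sum_i\mathcal I(\beta_i)\,\mathbb E_P[T_i]$.*

*(b) Let $0<\eta\le1/100$. If all $|\psi_i|\le\eta/4$, and $\sum_i\mathcal I(\beta_i)T_i\le y$ on $G$, then for every $x$,*
$$P(G)\le e^xQ(G)+e^{-\eta x+\eta(1+3\eta)y}.$$

*Proof.* Let $Z_N$ be the log-likelihood ratio of $P$ to $Q$ after $N$ runs, frozen once the search stops. An informative run concerns a variable $X=X_i$ that is known to exceed some $s\in[0,\tau)$, and observes it up to some $t>s$. The run costs at least $\min\{X,t\}-s$. Writing $\psi=\psi_i$, it changes the log-likelihood ratio by

$$\Delta=-\log(1+\psi(X))\,\mathbb I\{X\le t,\ X<\tau\}+\int_s^{\min\{X,t\}}\lambda\psi .$$

The atom contributes no further term, because a run that reaches $\tau$ ends there under both laws.

(a) Under $P$ and given the past, the mean of $\Delta$ equals that of $\int_s^{\min\{X,t\}}\lambda(\psi-\log(1+\psi))$. For $\psi\ge0$, the integrand is at most $\lambda\psi^2/2\le\mathcal I(\beta_i)$. Summing over runs gives $\mathbb E_PZ_N\le\sum_i\mathcal I(\beta_i)\mathbb E_PT_i$.

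Let $G_N$ be the part of $G$ on which the search stops within $N$ runs. The data-processing inequality gives $\mathrm{kl}(P(G_N),Q(G_N))\le\mathbb E_PZ_N$. Now let $N\to\infty$.

(b) The variable
$$\exp\Big(\eta\Delta-\int_s^{\min\{X,t\}}\lambda\big[(1+\psi)^{-\eta}-1+\eta\psi\big]\Big)$$
is the likelihood ratio, for this run, of hazard rate $\lambda(1+\psi)^{-\eta}$ against $\lambda$. So its conditional mean under $P$ is one. By Taylor's theorem, the bracket is at most $\eta(1+3\eta)\psi^2/2$.

Multiplying over runs and using (6) gives $\mathbb E_P[e^{\eta Z_N}\mathbb I_{G_N}]\le e^{\eta(1+3\eta)y}$. Also $P(G_N)\le e^xQ(G_N)+P(G_N,\,Z_N>x)$. Apply Markov's inequality to the last term and let $N\to\infty$. ∎

### 6.2 The order of the minimax cost

**Theorem 11.** *For $0\le\delta'<\delta\le1/2$,*

$$\mathcal C^*\ge\frac{2V}{3\varepsilon^2}\big((n-1)L-n\log2\big),\tag{8}$$

*and $\mathcal C^*=\Omega(nFL)$. Furthermore, suppose that on every problem an algorithm returns an $(\varepsilon,\delta,\delta')$-optimal configuration within time $\mathcal B\cdot\mathrm{OPT}_{\delta'}$ with probability at least $1-\zeta$. Then $\mathcal B=\Omega(nFL)$.*

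*Proof.* Let $Q_i$ differ from $P$ only in configuration $i$, which has $\beta=3\varepsilon/2$ and $c=0$. By (7) and $e^{-w}\le1-w+w^2/2$, the mean of $X_i$ is at most
$$1-\varepsilon+\tfrac35\varepsilon^2<\frac1{1+\varepsilon}.$$
For small $\kappa_0$, configuration $i$ is therefore the only correct answer in $Q_i$.

Let $\pi_i$ be the probability that a sound algorithm returns $i$ in $P$. Lemma 10(a) and the inequality $\mathrm{kl}(p,q)\ge(1-p)\log\frac1{1-q}-\log2$ give
$$\frac{3\varepsilon^2}{2V}\,\mathbb E_PT_i\ge(1-\pi_i)L-\log2 .$$
Sum over $i$ and use $\sum_i\pi_i\le1$. In $P$ we have $\mathrm{OPT}_{\delta'}=1+\kappa_0$, so letting $\kappa_0\to0$ proves (8).

Since $L\ge3\log2$, (8) is $\Omega(nL/(\varepsilon^2\delta))$. This is $\Omega(nFL)$ when $\delta'<\delta/2$.

For $\delta'\ge\delta/2$, we also need the second term of $F$. Consider a new base problem in which configuration $n$ always takes time $2\kappa_0$. Each other configuration independently takes infinite time with probability $p\in(\delta,1)$, and time $\kappa_0$ otherwise. Only $n$ is a correct answer, and $\mathrm{OPT}_{\delta'}=2\kappa_0$. Replacing $p$ by $\delta'$ for one configuration $i<n$ makes $i$ the only correct answer.

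Each Bernoulli observation of $i$ costs at least $\kappa_0$. The argument of Lemma 10(a) therefore gives
$$\mathrm{kl}(p,\delta')\,\frac{\mathbb E\,T_i}{\kappa_0}\ge(1-\zeta)L-\log2\ge\frac L2$$
in the base problem. Let $p\downarrow\delta$, and use $\mathrm{kl}(\delta,\delta')\le\frac{(\delta-\delta')^2}{\delta'(1-\delta')}\le4(\delta-\delta')^2/\delta$. This yields
$$\mathcal C^*\ge\frac{(n-1)L\,\delta}{16(\delta-\delta')^2}.$$
Together with (8), it proves $\mathcal C^*=\Omega(nFL)$.

For the last claim, stop the algorithm at $\mathcal B$ times the value of $\mathrm{OPT}_{\delta'}$ in the base problem. In both constructions, every alternative has a smaller $\mathrm{OPT}_{\delta'}$. The stopped algorithm thus succeeds with probability at least $1-\zeta$ on all the problems used, and the same inequalities bound $\mathcal B$. ∎

Theorems 7 and 11 together prove (1).

### 6.3 The sharp constant

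**Theorem 12.** *Fix $\gamma\in[0,1)$. As $\varepsilon,\zeta\to0$,*
$$\mathcal C^*=\Big(\frac23+o(1)\Big)\big(1+\sqrt{n-1}\big)^2\,\frac{1-\delta}{\varepsilon^2\delta}\,\log\frac1\zeta ,$$
*uniformly over $n\ge2$, $\delta\le1/2$ and $0\le\delta'\le\gamma\delta$.*

*Proof.* Fix $\eta=1/K\le\min\{1/100,(1-\gamma)/4\}$, and let $\varepsilon$ and $\zeta$ be small. Theorem 9 gives the upper bound with constant $2/3+O(\eta)$. We prove the lower bound with constant $2/3-O(\eta)$. The theorem then follows by letting $K\to\infty$.

If $n-1\ge\eta^{-2}$, then $(1+\sqrt{n-1})^2\le(1+\eta)^2(n-1)$, and (8) suffices. So assume $n-1<\eta^{-2}$.

Put $u=1/(1+\sqrt{n-1})$ and $\beta_0=\frac32(1+\eta)\varepsilon$. For $i\ne j$, let $Q_{ij}$ have $c=\eta$, $\beta_i=-u\beta_0$ and $\beta_j=(1-u)\beta_0$, with all other perturbations zero. By (6), all $|\psi|\le\eta/4$ for small $\varepsilon$.

The mean (7) equals $1-\frac23(1-\eta^3)\beta+O(\beta^2)$. Hence in $Q_{ij}$,
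$$\frac{\mathbb E\,X_i}{\mathbb E\,X_j}=1+(1+\eta)(1-\eta^3)\varepsilon+O(\varepsilon^2)>1+\varepsilon .$$
Capping does not change the mean of configuration $i$. So $i$ is a wrong answer in $Q_{ij}$ when $\kappa_0$ is small.

For a sound algorithm, let $G_{ij}$ be the event that it returns $i$ and
$$\mathcal I(\beta_0)\big(u^2T_i+(1-u)^2T_j\big)\le(1-5\eta)L .\tag{9}$$
Then $Q_{ij}(G_{ij})\le\zeta$. Lemma 10(b) with $x=(1-\eta)L$ gives $P(G_{ij})\le\zeta^\eta+\zeta^{\eta^2}$.

Therefore, with $P$-probability at least $1-\zeta-2n^2\zeta^{\eta^2}\ge1-\eta$, the algorithm returns some $i$ and (9) fails for every $j\ne i$. Average these reversed inequalities over $j$. Since $(1-u)^2=(n-1)u^2$, the result is $\mathcal I(\beta_0)u^2T>(1-5\eta)L$. Hence
$$\mathbb E_P[T]\ge\frac{(1-\eta)(1-5\eta)}{(1+\eta)^2}\cdot\frac23\big(1+\sqrt{n-1}\big)^2\frac{VL}{\varepsilon^2}.$$
Divide by $\mathrm{OPT}_{\delta'}=1+\kappa_0$ and let $\kappa_0\to0$. ∎

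## 7 Conclusions and Future Work

For $\delta\le1/2$, we have determined the worst-case cost of configuration over a finite set up to a constant factor, for every benchmark level $\delta'<\delta$. When $\delta'/\delta$ is bounded away from one, which includes the original problem, we have also found the leading constant of the expected cost.

These are worst-case results. On easy problems, the adaptive bounds of Weisz et al. (2019) and Kleinberg et al. (2019) can be smaller. The sharp constant is asymptotic, and we have not tuned or tested the algorithms for practical use. Two questions remain open: the leading constant when $\delta-\delta'$ is of order $\varepsilon\delta$, and the leading constant for time bounds that must hold with probability $1-\zeta$.

## Appendix A: Tail Bounds

Let $\hat p$ be the average of $m$ independent Bernoulli variables with mean $p$. Chernoff's bound gives $\Pr(\hat p\ge q)\le e^{-m\,\mathrm{kl}(q,p)}$ for $q\ge p$, and the same bound on $\Pr(\hat p\le q)$ for $q\le p$. Relative entropy dominates squared Hellinger distance, so $\mathrm{kl}(q,p)\ge(\sqrt q-\sqrt p)^2$. Hence

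$$\Pr\big(|\sqrt{\hat p}-\sqrt p|\ge z\big)\le2e^{-mz^2}.\tag{A.1}$$

We also use the multiplicative form $\Pr(|\hat p-p|>zp)\le2e^{-mpz^2/3}$ for $0<z\le1$.

Let $\bar Y$ be the average of $m$ independent copies of a variable $Y$ with $|Y-\mathbb EY|\le M$. Bernstein's inequality states that

$$\Pr(\bar Y-\mathbb EY\ge z)\le\exp\Big(-\frac{mz^2}{2\operatorname{Var}Y+2Mz/3}\Big),\tag{A.2}$$

and the same bound holds for the lower tail.

## Appendix B: Proof of (4)

This is a ratio bound of the kind proved by Wellner (1978). We give a direct argument.

Generate the pilot runtimes as $\inf\{x:S(x)\le U\}$ from independent uniform variables $U$. Then $\hat S(x)=G(S(x))$, where $G(p)$ is the fraction of these variables below $p$.

Let $q_j=\min\{1,d(1+\xi/3)^j\}$ for $j\ge0$. If $q_j<1$, then $q_j\ge d(1+j\xi/3)$, and the choice of $m_0$ gives
$$\Pr\big(|G(q_j)-q_j|>\xi q_j/3\big)\le2e^{-m_0\xi^2q_j/27}\le2\zeta^{3/\xi+j}.$$
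These probabilities sum to at most $\zeta^2$, and $G(1)=1$ almost surely.

Suppose none of these events occurs. For $p\in[q_j,q_{j+1}]$, monotonicity gives
$$\frac p{1+\xi}\le\frac{1-\xi/3}{1+\xi/3}\,p\le G(p)\le(1+\xi/3)^2p\le(1+\xi)p .$$
For $p\le d$, it gives $G(p)\le G(d)\le(1+\xi)d$. Setting $p=S(x)$ proves (4). ∎
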